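# The Price of Locality in Online Bayesian Matching on High-Girth Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) can be trained to estimate the *value-to-go (VTG)* in online Bayesian bipartite matching. Hayderi, Saberi, Vitercik and Wikum support this approach by proving that local functions approximate VTG to any accuracy on sparse random geometric graphs. We determine how much of this guarantee survives on graphs that locally resemble trees. On graphs of maximum degree $D$ and sufficiently large girth, the best ratio achievable at bounded radius is
$$2\sqrt2-2+\Theta(1/\sqrt D),$$
both for estimating the optimal online value and for making matching decisions. For fixed $D$ and $N$ nodes, the impossibility extends to radius $\Omega(\log N)$ for estimates and $\Omega(\log\log N)$ for policies that read the current matching. The algorithm needs girth and radius $\mathrm{poly}(D)$, and it allows arbitrary weights, arrival probabilities and arrival order. On the same graphs, semidefinite programming exceeds $2\sqrt2-2$ by a small constant independent of $D$.

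## 1 Introduction

Ridesharing, crowdsourcing and advertising platforms commit their supply before they know which requests will follow. In *Online Bayesian Bipartite Matching (OBBM)*, the supply forms one side of a known weighted bipartite graph. The nodes on the other side are considered in a known order, and each arrives with a known probability. An arriving node must be matched or skipped at once.

The optimal online algorithm, $\mathrm{OPT}_{on}$, compares its options by their *value-to-go*, the expected weight that optimal play collects afterwards. This quantity is PSPACE-hard to approximate within some constant (Papadimitriou et al., 2021). Hayderi et al. (2024) learn it with a GNN, in a framework called MAGNOLIA. They prove that sparse bipartite random geometric graphs split into small pieces, so that a local function approximates VTG within $1-\varepsilon$. They ask which other graph families have such locality.

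The natural test case is a graph with no short cycles. Its neighborhoods are trees, as are most neighborhoods in a sparse Erdős–Rényi graph, yet it need not split into small pieces.

### 1.1 Our contributions

Let $c=2\sqrt2-2\approx0.828$. We show that on high-girth graphs of maximum degree $D$, the best ratio of a bounded-radius method is $c+\Theta(1/\sqrt D)$ (Theorem 3.11). Measured by two-sided relative error, as in Hayderi et al., the best accuracy tends to $(1-c)/(1+c)\approx9.4\%$ as $D$ grows.

**Key challenges.** Most of the work lies in showing that the impossibility is tight. First, high girth does not make the neighbors of an arriving node independently available. Under an adversarial order, a decision can depend on chains of earlier decisions far longer than the girth. Second, even with perfect independence, uniformly scaling the standard linear program (LP) gives only $c$. The term $1/\sqrt D$ requires negative correlation, planned in advance and preserved through all intervening decisions.

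**A limit on local methods.** We construct instances with identical neighborhoods of radius $\Omega(\log_D N)$ whose values have ratio at most $c+O(1/\sqrt D)$ (Theorem 3.2). The same bound holds for policies with node names, shared randomness and unlimited computation, provided they read the current state only within a small enough radius of order $\log\log N$.

**A matching local algorithm.** We give a policy of radius $\mathrm{poly}(D)$ with ratio $c+\Omega(1/\sqrt D)$ on graphs of girth at least $\mathrm{poly}(D)$. Each online node takes the first free node on a locally computed list. The analysis rests on the fact that the value-to-go *of this policy* is nearly additive over the neighbors of any online node.

**Beyond locality.** For each fixed $D$, a polynomial-time algorithm achieves $c+\Omega(1)$ on high-girth graphs, with a gain independent of $D$ (Theorem 3.12). So for large $D$, bounded-radius methods are strictly weaker than efficient algorithms. The constants in both $\Omega(\cdot)$ gains are tiny, and we have not optimized them.

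### 1.2 Related work

**Online Bayesian bipartite matching.** Following Papadimitriou et al. (2021), Braverman et al. (2022) and Naor et al. (2025), the best published polynomial-time ratio that we know of for general graphs is $0.678$ (Braverman et al., 2025). Our algorithm improves this on high-girth graphs.

The constant $c$ appears in Naor et al. as a limit on online rounding. The closest work is by Pollner et al. (2025), who attain $c$ when there are only *two stages*. The observation that scaling by $c$ suffices for one node with independent neighbors is theirs, and our hard instance is a sparse variant of the gap examples in these two papers. Teng and Yang (2026) also encode cuts by rare arrivals, to prove APX-hardness. None of these papers treats locality.

**GNNs and local algorithms.** Sato et al. (2019) bound the power of GNNs through distributed algorithms. Packing LPs, including offline bipartite matching, can be approximated locally (Kuhn et al., 2006). Our use of Ramanujan graphs and of signs with correlation $-\Omega(1/\sqrt D)$ follows work on local Max-Cut (Shearer, 1992; Hirvonen et al., 2017). Kulkarni et al. (2022) analyze online matchings on tree-like graphs by showing that a tree recurrence forgets its boundary. We use a hybrid argument instead, together with the observation from the analysis of Ranking that removing one node changes a greedy matching along one path (Karp et al., 1990).

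## 2 Notation and Background

An instance is a bipartite graph $G=(L,R,E)$ on $N$ nodes, with offline nodes $L$, online nodes $R=\{1,\dots,m\}$, weights $w_{it}\ge0$ and arrival probabilities $p_t\in(0,1]$. The neighbors of $t$ form the set $\mathcal N(t)$. We write
$$u_{it}=p_tw_{it},\qquad U=\sum_{e\in E}u_e.$$
The class $\mathcal G(D,g)$ consists of the instances with maximum degree at most $D\ge2$ and girth at least $g$. Note that $c+c^2/4=1$.

### 2.1 Online Bayesian bipartite matching

At time $t$, node $t$ arrives independently with probability $p_t$ and may be matched to a free neighbor. Let $\mathcal V(G)$ be the expected weight obtained by $\mathrm{OPT}_{on}$. The VTG of any later state is $\mathcal V$ of an induced subgraph, so it suffices to study $\mathcal V$.

Let $\mathrm{LP}(G)$ be the maximum of $u\cdot z$ over $z\in\mathbb R^E_{\ge0}$ satisfying
$$\sum_{i\in\mathcal N(t)}z_{it}\le1,\qquad z_{it}+y_{it}\le1,\qquad\text{where } y_{it}=\sum_{s<t}p_sz_{is}.\tag{1}$$
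This is the standard relaxation (Papadimitriou et al., 2021). One feasible solution lets $z_{it}$ be the probability that $\mathrm{OPT}_{on}$ uses $(i,t)$, given that $t$ arrives. Another is $z\equiv1/D$. Hence
$$\mathcal V(G)\le\mathrm{LP}(G),\qquad U\le D\cdot\mathrm{LP}(G).\tag{2}$$

### 2.2 Local functions and policies

The *$r$-view* of a node is its rooted $r$-hop neighborhood, with weights, probabilities and the relative order of its online nodes.

**Definition 2.1.** A function $h$ is *$r$-local* if $h(G)$ depends only on the multiset of $r$-views in $G$. It is an *$\alpha$-estimate* on a class of instances if $\alpha\mathcal V\le h\le\mathcal V$ throughout the class.

This is the notion of locality used by Hayderi et al. Views carry no node names here, since named $1$-views would determine $G$. For policies we allow names.

**Definition 2.2.** Let $1\le\ell\le r$. Give every node an independent random seed, and draw one shared seed. A policy is *$(r,\ell)$-local* if its action at $t$ is determined by:

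- the $r$-view of $t$, with names and seeds;
- the shared seed;
- the current state (arrivals, matched edges and free nodes) within $\ell$ hops of $t$.

A depth-$r$ GNN that scores the neighbors of each arrival gives an $(r+1,r+1)$-local policy. Global channels, such as a graph-level feature or an auxiliary node joined to every online node, are outside this model.

## 3 Theoretical Guarantees

Section 3.1 proves the impossibility. Section 3.2 converts an LP solution into target matching probabilities, and Section 3.3 realizes these targets on high-girth graphs. Appendix A contains complete proofs.

### 3.1 Locally indistinguishable instances

Let $d-1$ be a prime congruent to $1$ modulo $4$. For infinitely many $n$, there is a $d$-regular graph $H$ on $n$ vertices with girth at least $\frac23\log_dn$ and least adjacency eigenvalue at least $-2\sqrt d$ (Lubotzky et al., 1988). Orient its edges arbitrarily.

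**The construction.** For $\sigma\in\{0,1\}^{E(H)}$, the instance $I(\sigma)$ has the following nodes.

- There is an offline node $(v,b)$ for each vertex $v$ and bit $b$.
- Each offline node has a private *early* online neighbor, with probability $1$ and weight $c$.
- For each edge $f=(v,v')$ and bit $b$, a *late* online node $(f,b)$ is adjacent to $(v,b)$ and $(v',b\oplus\sigma_f)$. It has probability $d^{-2}$, and both weights are $2d$.

All early nodes precede all late nodes. We say that $\sigma$ has *type* $\beta\in\{0,1\}$ if $\sigma_{vv'}=\beta\oplus\phi_v\oplus\phi_{v'}$ for some $\phi\in\{0,1\}^{V(H)}$. For a set $Q$ of offline nodes, define
$$\mathrm{sc}(Q)=c|Q|+\tfrac2d\cdot\#\{\text{late nodes with a neighbor outside }Q\}.$$

**Lemma 3.1.** *Every policy earns at most $\mathbb E[\mathrm{sc}(Q)]$, where $Q$ is the set it matches to early nodes. For type $0$, every score is at most $V_0=2n(\sqrt2c+\frac1{2\sqrt d})$. For type $1$, $\mathcal V(I(\sigma))\ge V_1=2n(\sqrt2-\frac1{2d})$. Moreover, $V_0\le(c+1/\sqrt d)V_1$.*

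**Theorem 3.2.** *Let $d$ be as above and $D=d+1$. For infinitely many $N$, the following hold on the class of $N$-node instances in $\mathcal G(D,\log_DN)$.*

1. *If $r\le\frac14\log_DN$ and $\alpha>c+1/\sqrt d$, no $r$-local function is an $\alpha$-estimate. Neither is any sum, over nodes, of functions of their named $r$-views.*
2. *If $r+\ell D^{\ell+1}\le\frac14\log_DN$, every $(r,\ell)$-local policy earns at most $(c+1/\sqrt d)\mathcal V$ on some instance.*

*Proof sketch.* For uniformly random $\phi$, the bits of $\sigma$ on any subtree of $H$ are independent and uniform, whatever the type. A suitable arrival order confines the information behind each decision to such a subtree. ∎

### 3.2 Local planning

We next describe the matching probabilities that would be achievable if offline nodes were free independently of each other.

**Definition 3.3.** For $x\in\mathbb R^E_{\ge0}$, let $q_{it}=\sum_{s<t}p_sx_{is}$. We call $x$ a *plan* if
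$$\sum_{i\in S}x_{it}+\prod_{i\in S}q_{it}\le1\qquad\text{for all }t\text{ and nonempty }S\subseteq\mathcal N(t).\tag{3}$$

The constraints for singletons force $x,q\le1$. Decreasing coordinates of a plan gives another plan.

**Solving the LP.** We need a local LP solver whose radius does not depend on the weights or probabilities.

**Lemma 3.4.** *For $\varepsilon\in(0,1)$, one can compute a solution $z$ of (1) with $u\cdot z\ge\mathrm{LP}(G)-\varepsilon U$ in time polynomial in the input size and $1/\varepsilon$. Each $z_{it}$ is a function of the $O(D^4/\varepsilon^2)$-view of $t$.*

**Critical pairs.** Fix a solution $z$ of (1). Call a pair $\{i,j\}\subseteq\mathcal N(t)$ *critical at $t$* if $z_{it},z_{jt},y_{it},y_{jt}$ all exceed $0.49$. All four are then below $0.51$, and each $t$ has at most one critical pair. These pairs are the only obstacle to scaling $z$ by more than $c$.

**Lemma 3.5.** *If $0\le x\le(c+10^{-5})z$, then (3) holds whenever $S$ is not a critical pair. For every pair $\{i,j\}\subseteq\mathcal N(t)$ and every $\alpha\in[c,1]$,*
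$$\alpha(z_{it}+z_{jt})+\alpha^2y_{it}y_{jt}\le1+\tfrac32(\alpha-c).\tag{4}$$

In particular, $cz$ is a plan. To improve on it, we use some offline nodes slightly faster and others slightly slower, so that critical pairs tend to contain one of each. Let $\Gamma$ be the graph on $L$ whose edges are the critical pairs.

**Definition 3.6.** Random signs $\theta\in\{\pm1\}^L$ of mean zero are *$(\omega,K)$-good* if, for every edge $ij$ of $\Gamma$:

1. $\mathbb E[\theta_i\theta_j]\le-\omega/5$.
2. $|\mathrm{Cov}(\Phi,\Phi')|\le2\omega\|\Phi\|_\infty\|\Phi'\|_\infty$ whenever $\Phi$ and $\Phi'$ are functions of the signs within distance $K$ of $i$ and of $j$, respectively, in $\Gamma-ij$.

**Lemma 3.7.** *If $K\ge1$ and $G\in\mathcal G(D,4K+7)$, there are $(D^{-1/2},K)$-good signs in which $\theta_i$ depends only on the seeds of $i$ and its neighbors in $\Gamma$.*

**Lemma 3.8.** *Suppose $G$ has no $4$-cycle and $\theta$ is $(\omega,K)$-good, with $0<\omega\le1$ and $K$ a positive integer. There is a random plan $x$ with*
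$$\mathbb E[x]\ge(1-1/K)(c+10^{-14}\omega)\,z.$$
*For the signs of Lemma 3.7, $x_{it}$ is determined by the instance, $z$ and the seeds within $O(K)$ hops of $t$.*

*Proof sketch.* Away from critical pairs, node $i$ is used at a rate perturbed in the direction $\theta_i$. At a critical pair, we adjust the two rates to cancel the fluctuation of $q_{it}q_{jt}$. Only its mean remains in (3), and negative correlation lowers that mean by $\Omega(\omega)$. ∎

### 3.3 Local execution of a plan

**List policies.** Fix $\eta\in(0,1)$. In a *list policy*, each online node independently draws an ordered list of distinct neighbors. After each entry, the rest of the list is cut off independently with probability $\eta$. If the node arrives, it takes the first free entry that remains, if there is one.

Let $W_t(F)$ be the expected weight this policy collects from time $t$ onward when the free set is $F$. Let $u_{\max}=\max_eu_e$.

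**Lemma 3.9.** *Let $G\in\mathcal G(D,4k+1)$. For distinct $i,j\in\mathcal N(t)$ and $F\subseteq L\setminus\{i,j\}$,*
$$\big|W_{t+1}(F+i+j)-W_{t+1}(F+i)-W_{t+1}(F+j)+W_{t+1}(F)\big|\le4D\eta^{-1}(1-\eta)^ku_{\max}.$$

*Proof sketch.* An extra free node changes the run along a single path, which ends at each step with probability at least $\eta$. The effects of $i$ and $j$ add exactly unless their paths meet. A meeting closes a cycle through $t$, so one of the paths must be long. ∎

An additive function has the same expectation under any two distributions with equal marginals. We may therefore replace the free set, after each arrival, by one with independent coordinates, at almost no cost.

**Lemma 3.10.** *There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,\frac12]$, let $g\ge CD\varepsilon^{-2}\log(D/\varepsilon)$, and let $x$ be a plan on $G\in\mathcal G(D,g)$. Then some random choice of list policy earns at least $u\cdot x-5\varepsilon U$. The list distribution at $t$ depends only on the shared seed, and on the instance and $x$ within $O(1)$ hops of $t$.*

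These lemmas yield the main theorem. Let $\kappa=5\cdot10^{-15}$.

**Theorem 3.11.** *For every $D\ge2$, there are $r,g\le\mathrm{poly}(D)$ such that on $\mathcal G(D,g)$:*

1. *an $(r,1)$-local policy earns at least $(c+\kappa/\sqrt D)\,\mathrm{LP}(G)$;*
2. *a polynomial-time $r$-local function is a $(c+\kappa/\sqrt D)$-estimate.*

*Conversely, for any $r$ and $g$ independent of $N$, every $r$-local estimate and every $(r,r)$-local policy has worst-case ratio at most $c+O(1/\sqrt D)$ against $\mathcal V$ on $\mathcal G(D,g)$.*

The factor $1/\sqrt D$ enters only through the signs. Choosing them globally removes it.

**Theorem 3.12.** *For every fixed $D\ge2$, there are $g\le\mathrm{poly}(D)$ and a randomized online algorithm, running in expected polynomial time, that earns at least $(c+\kappa)\mathcal V(G)$ on $\mathcal G(D,g)$.*

## 4 Conclusions

On sparse geometric graphs, local information determines value-to-go to any accuracy. On high-girth graphs of large degree, it determines value-to-go only up to a factor approaching $2\sqrt2-2$, and a local policy collects this fraction. These results concern what local computation can represent. Whether training finds such a policy is a separate question.

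Two further questions remain. Does the same constant hold without the girth assumption? A proof would need a stronger relaxation, since on general graphs $\mathcal V/\mathrm{LP}$ can approach $1-\frac1{2e}<c$ (see Naor et al., 2025). And can a policy that reads the state at a radius between $\log\log N$ and $\log N$ do better, by passing information through its own decisions?

## A Proofs

### Proof of Lemma 3.1

A late node can be matched only if it has a neighbor outside $Q$. Its arrival is independent of $Q$, so it then contributes at most $d^{-2}\cdot2d=2/d$ in expectation. This proves the first claim.

The relabeling $(v,b)\mapsto(v,b\oplus\phi_v)$, extended to the online nodes, turns an instance of type $\beta$ into the one with $\sigma\equiv\beta$. It changes only the order within each phase, which the following bounds do not use.

If $\sigma\equiv0$, the late nodes form the edges of two copies of $H$. Suppose $Q$ contains $qn$ vertices of one copy and spans $e(Q)$ of its edges. Splitting the indicator of $Q$ into a constant and a mean-zero part gives
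$$2e(Q)\ge dq^2n-2\sqrt d\,q(1-q)n\ge dq^2n-\tfrac12\sqrt d\,n.$$
The copy therefore contributes at most $n(cq+1-q^2+\frac1{2\sqrt d})$ to the score. Since $cq+1-q^2\le1+c^2/4=\sqrt2c$, the score is at most $V_0$.

If $\sigma\equiv1$, match every $(v,0)$ to its early neighbor. Each late node then has exactly one free neighbor, and each $(v,1)$ has $d$ late neighbors. Matching $(v,1)$ to the first of these that arrives earns $2d(1-(1-d^{-2})^d)\ge2-1/d$. The total is at least $n(c+2-1/d)=V_1$.

Finally, since $d\ge6$,
$$\Big(c+\frac1{\sqrt d}\Big)\Big(\sqrt2-\frac1{2d}\Big)\ge\sqrt2c+\frac{\sqrt2}{\sqrt d}-\frac1d\ge\sqrt2c+\frac1{2\sqrt d}.\qquad∎$$

### Proof of Theorem 3.2

Each $I(\sigma)$ has $N=(d+4)n$ nodes, maximum degree $D$, and at least twice the girth of $H$. For large $n$, its girth is at least $\log_DN$, and every ball of radius $\frac14\log_DN+1$ in $H$ induces a tree.

Fix an order on $V(H)$ and one on $E(H)$. Order the early nodes by vertex and then by bit, and the late nodes by edge and then by bit. The names and the order do not depend on $\sigma$.

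We use the following fact. Let $\phi$ be uniform and $\sigma_{vv'}=\beta\oplus\phi_v\oplus\phi_{v'}$. Revealing $\phi$ outward from a root shows that $\sigma$ is uniform on the edges of any subtree of $H$. So the expectation of any function of the seeds and of $\sigma$ on one such ball does not depend on $\beta$.

*Part 1.* Forgetting the bits maps $I(0)$ and $I(1)$ onto the same instance, and both are double covers of it. The $r$-views in that instance are trees. Each therefore lifts to two isomorphic views in either cover, with the same relative order. An $r$-local $h$ thus has $h(I(0))=h(I(1))$. If $h$ is an $\alpha$-estimate, then $\alpha V_1\le V_0$.

If $h$ is a sum of functions of named views, the fact above shows that $\mathbb E[h]$ is the same for both types. Again $\alpha V_1\le V_0$.

*Part 2.* Greedily color $H$ with colors $1,\dots,d^{\ell+1}$, so that distinct vertices within distance $\ell$ have different colors. Order $V(H)$ by color.

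We claim that the two early decisions over a vertex $v$ of color $k$ are determined by the seeds and by $\sigma$ on the ball of radius $r+k\ell$ around $v$. The $r$-view is determined by $\sigma$ on the ball of radius $r$. The visible state depends in addition on earlier decisions over vertices within distance $\ell$. Each such vertex is $v$ itself or has a smaller color. The claim follows by induction along the arrival order.

Each summand of $\mathrm{sc}(Q)$ involves the decisions over one vertex or two adjacent vertices. So it depends on $\sigma$ only within a ball of radius $r+\ell d^{\ell+1}+1$. Hence $\mathbb E[\mathrm{sc}(Q)]$ is the same for both types, and it is at most $V_0$. By Lemma 3.1, on some instance of type $1$ the policy earns at most $V_0\le(c+1/\sqrt d)\mathcal V$. ∎

### Proof of Lemma 3.4

Set $z_e=0$ on edges with $u_e=0$ and remove them. Their constraints follow from the remaining ones.

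Write (1) as $A_kz\le1$, and write $e\in k$ if $A_{ke}>0$. All entries lie in $[0,1]$. Each row has at most $D$ nonzero entries, and each column has at most $2D$. Let $U_k=\sum_{e\in k}u_e$, so that $\sum_kU_k\le2DU$.

With $\mu=\varepsilon/(2D)$ and $\chi_k(z)=\max(A_kz-1,0)$, consider the concave function
$$\Psi(z)=u\cdot z-\frac1{2\mu}\sum_kU_k\chi_k(z)^2\qquad\text{on }[0,1]^E.$$
Its maximum is at least $\mathrm{LP}(G)$. Let $\Lambda_e=\frac D\mu\sum_{k\ni e}U_k$. For any vector $h$ we have $(A_kh)^2\le D\sum_{e\in k}h_e^2$, so $\Psi$ is $1$-smooth in the coordinates $\sqrt{\Lambda_e}\,z_e$. In these coordinates, the box has squared diameter $\sum_e\Lambda_e\le2D^3U/\mu$.

For a $1$-smooth concave function, $T$ unit steps of projected gradient ascent leave an error of at most the squared diameter divided by $2T$ (Beck and Teboulle, 2009, Theorem 3.1). Starting from $0$ with $T=\lceil4D^4/\varepsilon^2\rceil$, we obtain $\Psi(z)\ge\mathrm{LP}(G)-\varepsilon U/2$.

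Now divide each $z_e$ by $1+\max_{k\ni e}\chi_k$. The result is feasible. Since $\chi\le\chi^2/(2\mu)+\mu/2$, its value is at least
$$u\cdot z-\sum_kU_k\chi_k\ge\Psi(z)-\mu DU\ge\mathrm{LP}(G)-\varepsilon U.$$
Each step updates an edge using only the edges that share an endpoint with it, which gives the stated radius. ∎

### Proof of Lemma 3.5

Drop the index $t$ and put $\bar c=c+10^{-5}<0.83$. Note that $q_i\le\bar cy_i$. For $S=\{i\}$, the left side of (3) is at most $\bar c(z_i+y_i)\le1$.

For a pair and $\alpha\le1$, first use $y_j\le1-z_j$. The resulting expression is nondecreasing in $z_j$, and $z_j\le1-z_i$. Hence
$$\alpha(z_i+z_j)+\alpha^2y_iy_j\le\alpha+\alpha^2y_iz_i.$$
Since $y_iz_i\le\frac14$ and $c+c^2/4=1$, this gives (4).

If the pair is not critical, name its nodes so that $y_i$ or $z_i$ is at most $0.49$. Then $y_iz_i\le0.2499$, and the left side of (3) is at most $1+1.5\cdot10^{-5}-10^{-4}\bar c^2<1$.

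For $|S|=k\ge3$, put $\zeta=\sum_{i\in S}z_i\le1$. By the AM–GM inequality, the left side of (3) is at most $\bar c\zeta+\bar c^k(1-\zeta/k)^k$. This is nondecreasing in $\zeta$, so it is at most
$$0.83+\big(0.83(1-1/k)\big)^k.$$
The second term is below $0.1695$ for $k=3$ and below $0.151$ for $k=4$. For $k\ge5$ it is at most $0.83^5/e<0.145$. ∎

### Proof of Lemma 3.7

Distinct edges of $\Gamma$ come from distinct online nodes. So $\Gamma$ has maximum degree at most $D$ and no cycle of length at most $2K+3$.

Let $\omega=D^{-1/2}$. Draw independent uniform variables $\xi_i\in\{\pm1\}$ and $\zeta_i\in[-1,1]$. Set $\theta_i=1$ exactly when
$$\zeta_i\le\tfrac12(\xi_i-S_i),\qquad\text{where }S_i=\sin\Big(\omega\sum_{k\sim_\Gamma i}\xi_k\Big).$$
Then $\mathbb E[\theta_i\mid\xi]=\frac12(\xi_i-S_i)$, which has mean zero.

Let $ij$ be an edge of $\Gamma$. As $\Gamma$ has no triangle, $S_i$ and $S_j$ are independent. The addition formula for the sine gives
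$$\mathbb E[\xi_jS_i]=\sin\omega\,(\cos\omega)^{\deg_\Gamma(i)-1}\ge0.84\,\omega\,(1-D\omega^2/2)=0.42\,\omega.$$
Thus $\mathbb E[\theta_i\theta_j]=-\frac14\big(\mathbb E[\xi_jS_i]+\mathbb E[\xi_iS_j]\big)\le-\omega/5$.

For the second condition, the balls of radius $K+1$ around $i$ and $j$ in $\Gamma-ij$ are disjoint. Recompute $\Phi$ with a fresh copy of $\xi_j$, and $\Phi'$ with a fresh copy of $\xi_i$. The new variables are independent and have the original marginal laws.

The variable $\xi_j$ affects $\Phi$ only through $\theta_i$, whose threshold moves by at most $\omega$. So $\Phi$ changes with probability at most $\omega/2$, and likewise for $\Phi'$. The expected product therefore changes by at most $2\omega\|\Phi\|_\infty\|\Phi'\|_\infty$. ∎

### Proof of Lemma 3.8

Put $\delta=10^{-6}$ and $\alpha=c+10^{-14}\omega$. Give each offline node an independent uniform rank $\mathrm{rk}(i)\in\{1,\dots,K\}$. Until the last step, the ranks are fixed and expectations are over $\theta$.

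**Definition of $x$.** Proceed in arrival order, writing $\Delta_{it}=q_{it}-\alpha y_{it}$. If $i\in\mathcal N(t)$ is not in a critical pair at $t$, set
$$x_{it}=(\alpha+\delta\theta_i)z_{it}.$$
If $\{i,j\}$ is critical at $t$, set
$$x_{it}=\alpha z_{it}-\alpha y_{jt}\Delta_{it}-\mathbf 1[\mathrm{rk}(i)>\mathrm{rk}(j)]\big(\Delta_{it}\Delta_{jt}-\mathbb E[\Delta_{it}\Delta_{jt}]\big),\tag{5}$$
and define $x_{jt}$ symmetrically. By induction, $\mathbb E[\Delta_{it}]=0$ and $\mathbb E[x]=\alpha z$.

Also by induction, $\Delta_{it}$ depends only on the signs of nodes reachable from $i$ by a path in $\Gamma$ with strictly decreasing ranks whose edges are critical before $t$. Such a path has fewer than $K$ edges. For the signs of Lemma 3.7, the expectations in (5) are therefore determined within $O(K)$ hops as well. This proves the locality claim.

**Size of the perturbation.** Write $\Delta_{it}=a_{it}\theta_i+\rho_{it}$, where $a$ and $\rho$ start at zero and evolve as follows.

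- A noncritical step adds $\delta p_tz_{it}$ to $a$ and leaves $\rho$ unchanged.
- A critical step multiplies both by $1-\alpha p_ty_{jt}$. It then subtracts $p_t$ times the indicator term in (5) from $\rho$.

Thus $a_{it}$ is deterministic and lies in $[0,\delta]$.

At each critical time of $i$, we have $y_{it}\in(0.49,0.51)$, and $y_i$ then grows by more than $0.49p_t$. So the probabilities $p_t$ at these times sum to less than $0.05$ if the last time is excluded, and to less than $1.05$ in total. At the first critical time, $a_{it}=\delta y_{it}$. Hence at every critical time,
$$a_{it}\ge0.49\,\delta\cdot0.95\ge0.46\,\delta.$$

If all earlier values of $|\Delta|$ are at most $2\delta$, then $|\rho_{it}|\le1.05\cdot8\delta^2$. By induction,
$$|\rho_{it}|\le9\delta^2,\qquad|\Delta_{it}|\le2\delta.$$
It follows that $|x_{it}-\alpha z_{it}|\le3\delta z_{it}$ on every edge. So $0\le x\le(c+10^{-5})z$, and by Lemma 3.5 only the critical pairs remain to be checked.

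**Critical pairs with different ranks.** Drop the index $t$. Expanding $q_iq_j=(\alpha y_i+\Delta_i)(\alpha y_j+\Delta_j)$ and using (5), we find that for every $\theta$,
$$x_i+x_j+q_iq_j=\alpha(z_i+z_j)+\alpha^2y_iy_j+\mathbb E[\Delta_i\Delta_j].\tag{6}$$
Since $G$ has no $4$-cycle, the pair is critical only at $t$. The paths that determine $\Delta_i,\rho_i,\Delta_j,\rho_j$ therefore avoid the edge $ij$, and Definition 3.6 applies:
$$\begin{aligned}\mathbb E[\Delta_i\Delta_j]&=a_ia_j\,\mathbb E[\theta_i\theta_j]+\mathrm{Cov}(a_i\theta_i,\rho_j)+\mathrm{Cov}(\rho_i,\Delta_j)\\&\le-0.042\,\delta^2\omega+54\,\delta^3\omega\;\le\;-4\cdot10^{-14}\omega.\end{aligned}$$
By (4), the right side of (6) is at most $1+1.5\cdot10^{-14}\omega-4\cdot10^{-14}\omega\le1$.

**Ties.** After the recursion has finished, set $x$ to zero on both edges of each critical pair with equal ranks. This enforces (3) for those pairs and preserves all other constraints. Each edge is zeroed with probability at most $1/K$, by an event that depends only on the ranks. ∎

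### Proof of Lemma 3.9

Couple all runs by using the same arrivals, lists and cuts.

**One extra node.** Compare two runs whose free sets differ by one node, which we call the *token*. If the run with the larger set does not take the token, both runs act identically. If it does, the other run either takes a later entry of the list or takes nothing. In the first case the token *moves* to that entry. In the second it disappears, and the runs agree from then on.

Whenever the token is taken, the list is cut immediately after it with conditional probability $\eta$. So the token makes at least $k$ moves with probability at most $(1-\eta)^k$, and it visits at most $1/\eta$ nodes in expectation.

Given the past, the expected rewards of the two runs at time $s$ both lie in $[0,u_{\max}]$. They are equal unless the token is in $\mathcal N(s)$. Each visited node accounts for at most $D$ such times. Hence, for all $s$, $F'$ and $i'$,
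$$|W_s(F'+i')-W_s(F')|\le Du_{\max}/\eta.\tag{7}$$

**Two extra nodes.** Start four runs at time $t+1$ from $F$, $F+i$, $F+j$ and $F+i+j$. Just before time $s$, write the first three free sets as $F_s$, $F_s\cup X_s$ and $F_s\cup Y_s$. Here $X_s$ and $Y_s$ each hold a token or are empty. Let $\tau$ be the first time $s$ at which both tokens exist and lie in $\mathcal N(s)$, with $\tau=\infty$ if there is none.

We claim that through the start of step $\tau$, the fourth free set is $F_s\cup X_s\cup Y_s$, and that before $\tau$ the alternating sum of the four rewards is zero. For $s<\tau$, suppose by symmetry that $Y_s\cap\mathcal N(s)=\emptyset$. Then the first and third runs see the same free neighbors and act identically. So do the second and fourth. Both assertions follow by induction.

The event $\{\tau=s\}$ is determined before step $s$. Applying (7) twice at time $\tau$, the quantity in the lemma is at most $\Pr[\tau<\infty]\cdot2Du_{\max}/\eta$.

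Suppose $\tau<\infty$ and each token has made at most $k-1$ moves by then. Their trajectories and the node $\tau$ form a walk from $i$ to $j$ of length at most $4k-2$. It uses only online nodes later than $t$. Together with $t$, this yields a cycle of length at most $4k$, which is impossible. Thus $\Pr[\tau<\infty]\le2(1-\eta)^k$. ∎

### Proof of Lemma 3.10

Put $\eta=\varepsilon/D$, $B=D/\varepsilon$ and $M=\lceil1/\varepsilon\rceil$.

**Making the weights comparable.** Delete each edge $e$ that has $u_e=0$ or shares an endpoint with an edge $e'$ satisfying $u_{e'}\ge Bu_e$. The deleted edges have total $u$-weight at most $2DU/B=2\varepsilon U$.

Next, use the shared seed to pick a uniform residue modulo $M$. Delete every edge whose *level* $\lfloor\log_Bu_e\rfloor$ has that residue. This costs at most $\varepsilon U$ in expectation. Since $x\le1$, the two steps lower $u\cdot x$ by at most $3\varepsilon U$ in expectation, and $x$ remains a plan.

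Adjacent surviving edges have levels that differ by at most one. So no component crosses a deleted level, and within a component all $u_e$ lie within a factor $B^M$ of each other. From now on we work in one component.

**Choosing the lists.** Let $\hat x=(1-\varepsilon)x$. Let $\nu_t$ be the law of a free set that contains each $i$ independently with probability $1-(1-\varepsilon)q_{it}$. By (3), such a set meets any $S\subseteq\mathcal N(t)$ with probability at least $\sum_{i\in S}x_{it}$.

For a list $\pi$ at $t$, possibly empty, let $v^\pi_i$ be the probability that $\pi$, after cutting, selects $i$ from a free set with law $\nu_t$. We claim that $(\hat x_{it})_i$ lies in the convex hull of the vectors $v^\pi$.

Given $\lambda\in\mathbb R^{\mathcal N(t)}$, let $\pi$ list the nodes with $\lambda_i>0$ in decreasing order of $\lambda_i$. Each entry survives the cuts with probability at least $(1-\eta)^D\ge1-\varepsilon$. Therefore
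$$\lambda\cdot v^\pi\ge(1-\varepsilon)\int_0^\infty\Pr_{\nu_t}[\text{some free }i\text{ has }\lambda_i>a]\,da\ge\sum_i\max(\lambda_i,0)\,\hat x_{it}\ge\sum_i\lambda_i\hat x_{it}.$$
So no hyperplane separates $(\hat x_{it})_i$ from the hull, which proves the claim. Node $t$ draws its list from the corresponding mixture.

**The hybrid argument.** Let $\nu_t'$ be the law of the free set after step $t$ is applied to a sample of $\nu_t$. Then
$$\mathbb E_{\nu_t}[W_t]=\sum_iu_{it}\hat x_{it}+\mathbb E_{\nu'_t}[W_{t+1}].$$
Under $\nu_1$ every node is free, and $W_{m+1}=0$. Summing over $t$, the policy earns exactly
$$u\cdot\hat x+\sum_t\big(\mathbb E_{\nu'_t}[W_{t+1}]-\mathbb E_{\nu_{t+1}}[W_{t+1}]\big).\tag{8}$$

The laws $\nu'_t$ and $\nu_{t+1}$ have the same single-node marginals. Under both, the free set outside $\mathcal N(t)$ has the same law and is independent of the free set inside.

Fix the outside part, and regard $W_{t+1}$ as a function $f$ on subsets $S\subseteq\mathcal N(t)$. Let $\psi$ be the bound in Lemma 3.9, with $k=\lfloor(g-1)/4\rfloor$. Adding the elements of $S$ one at a time gives
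$$\Big|f(S)-f(\emptyset)-\sum_{i\in S}\big(f(\{i\})-f(\emptyset)\big)\Big|\le\binom D2\psi.$$
The additive part has the same expectation under both laws. So each term of the sum in (8) has absolute value at most $D^2\psi$.

The component has no more online nodes than edges, and $u_{\max}\le B^Mu_e$ for each of its edges. Over all components, the total error is thus at most
$$4D^3\eta^{-1}e^{-\eta k}B^MU.$$
This is at most $\varepsilon U$ when $C$ is large enough. Replacing $x$ by $\hat x$ costs at most another $\varepsilon U$, so the total loss is at most $5\varepsilon U$. ∎

### Proof of Theorem 3.11

Let $\gamma=10^{-14}/\sqrt D$, $\varepsilon=\gamma/(28D)$ and $K=\lceil1/\varepsilon\rceil$. Compute $z$ by Lemma 3.4, the signs by Lemma 3.7 and the plan $x$ by Lemma 3.8. Then apply Lemma 3.10 with independent randomness. The required radius and girth are polynomial in $D$, and an arriving node reads only which of its neighbors are free.

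We have $\mathbb E[u\cdot x]\ge(c+\gamma)\mathrm{LP}(G)-2\varepsilon U$. By (2), the policy earns at least
$$(c+\gamma)\mathrm{LP}(G)-7\varepsilon U\ge\big(c+\tfrac34\gamma\big)\mathrm{LP}(G).$$
This proves part 1, since $\gamma/2=\kappa/\sqrt D$.

For part 2, take $h(G)=(c+\frac34\gamma)\,u\cdot z$. It is at most the value of the policy, so $h\le\mathcal V$. Also,
$$h\ge(c+\tfrac34\gamma)\mathrm{LP}(G)-\varepsilon U\ge(c+\gamma/2)\mathcal V.$$

For the converse, we may assume $D\ge7$. By the prime number theorem for arithmetic progressions, there is an admissible $d\le D-1$ with $d=\Omega(D)$. Apply Theorem 3.2 with this $d$ and with $N$ large in terms of $r$, $g$ and $D$. ∎

### Proof of Theorem 3.12

Maximize $u\cdot z$ over solutions $z$ of (1) and unit vectors $\mathbf v_{it}$, one for each edge, subject to
$$\begin{aligned}\|\mathbf v_{it}-\mathbf v_{is}\|^2&\le4(y_{it}-y_{is})&&(s<t),\\ \|\mathbf v_{it}+\mathbf v_{jt}\|^2&\le12-8(z_{it}+z_{jt})-4(y_{it}+y_{jt})&&(i\ne j).\end{aligned}$$

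**The program is a relaxation.** Take $z$ from $\mathrm{OPT}_{on}$. Let $\mathbf v_{it}\in L^2$ equal $+1$ if $i$ is matched before time $t$, and $-1$ otherwise. The first constraint then holds with equality.

Let $P$ be the probability that $i$ and $j$ are both matched before $t$. Then $P\le1-z_{it}-z_{jt}$ and $\|\mathbf v_{it}+\mathbf v_{jt}\|^2=4(1+2P-y_{it}-y_{jt})$. This gives the second constraint. So the optimum is at least $\mathcal V(G)$.

**Choosing the signs.** Solve the program. Let $\mathbf v_i$ be the vector of $i$ at its first critical time, or any unit vector if it has none. For a critical pair, the constraints give
$$\|\mathbf v_i+\mathbf v_j\|\le\sqrt{0.24}+2\sqrt{0.08}<1.06,\qquad\text{so}\qquad\langle\mathbf v_i,\mathbf v_j\rangle<-0.43.$$
Rounding by a random hyperplane produces signs with correlation $\frac2\pi\arcsin\langle\mathbf v_i,\mathbf v_j\rangle<-0.27$ (Goemans and Williamson, 1995).

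Draw $O(\log N)$ such sign vectors, repeating until the empirical correlation on every critical pair is at most $-1/5$. By Hoeffding's inequality, each attempt succeeds with probability at least $1/2$. Let $\theta$ be a uniform member of this sample, multiplied by a uniform global sign. It is $(1,K)$-good for every $K$, because the second condition of Definition 3.6 is automatic when $\omega=1$.

**The guarantee.** Take $\varepsilon=10^{-14}/(28D)$ and $K=\lceil1/\varepsilon\rceil$. It suffices to solve the program approximately, with $u\cdot z\ge\mathcal V-\varepsilon U$. A slight rescaling of $z$ restores (1), and the slack in the bound $1.06$ absorbs the error in the vectors.

Lemmas 3.8 and 3.10 now give a policy that earns at least $(c+10^{-14})\mathcal V-7\varepsilon U$. By Theorem 3.11 and (2), $U\le2D\,\mathcal V$ for a suitable girth $g\le\mathrm{poly}(D)$. So the policy earns at least $(c+\kappa)\mathcal V$.

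The expectations in (5) are averages over the sample. For fixed $D$, that recursion has bounded depth, and each list distribution is found by a linear program of bounded size. The expected running time is therefore polynomial. ∎
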